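# Skill inequality and the predictability of lock-in to AI

Claude

*Autonomous unpublished manuscript*

**Abstract.** When reliance on AI erodes skills, whether a population returns to independent work depends on how skill is distributed among its members. We ask how much of this distribution must be known to predict the outcome, and in which direction the neglected details act. We use the large-population equations of Lambiotte's model, with linear imitation of strength $\beta<1$ and no crowding. If skills erode at least as fast as they are relearned, we prove that spreading them more unequally, at fixed mean skills of users and non-users, lowers adoption at all later times. Without exploration, and for any rates of learning and erosion, no finite list of population averages determines the critical benefit of AI below which a population returns. The first $K$ moments of the two groups nevertheless determine it with a worst-case uncertainty of $(\beta/4\rho_{\rm H})^K/K!$, up to a factor $e^{o(K)}$, where $\rho_{\rm H}$ compares the rates of relearning and switching. The constant $\beta/4\rho_{\rm H}$ is exact and does not involve erosion. Finally, when erosion is sufficiently slow, inequality can have the opposite effect: after a temporary advantage of AI, an equal population may return while an unequal one with the same means never does.

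## I. Introduction

People who hand a task over to generative artificial intelligence (AI) stop practising it, and their unaided performance may then decline [1,2]. As people also choose their tools by watching their peers, this individual loss can become a collective one: the less skilled the remaining non-users, the less reason anyone has to imitate them. Any forecast of whether such a population can return to independent work will rest on a few statistics of its skills, and it is important to know what these statistics miss.

Recent models describe this feedback at increasing levels of detail. Huang and Vishnoi [3] proved that, for a single learner, a monotone curve in the plane of skill and delegation separates the two outcomes. Frigerio et al. [4] and Lambiotte [5] considered populations of imitators, each carrying their own skill. Lambiotte found in simulations that adoption and mean skill do not decide the outcome. A closure based on the mean skills of users and non-users predicted lock-in too often, whereas adding the variance among non-users gave an accurate, but uncontrolled, approximation. For one set of parameters, he also observed that binary skills slightly favour a return, and attributed this to the early departure of unskilled non-users.

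Selection of this kind is well known for fixed traits, in demography [6] and in epidemics, where heterogeneous susceptibility reduces the size of an outbreak [7,8]. Thresholds that differ between distributions with the same first few moments also occur in bootstrap percolation [9]. Skills, however, are constantly rewritten by the behaviour that they influence. Here, we ask how much each moment of their initial distribution matters for the fate of a population, and in which direction it acts.

After recalling the model (Sec. II) and its equations (Sec. III), we first determine the direction (Sec. IV). When erosion is at least as fast as learning, raising any moment of the skills of either group lowers adoption at all times. A few experts among novices thus resist AI better than a uniform population with the same means.

Second, we determine the size of the effect, without exploration and for arbitrary rates (Sec. V). For every $K$, and throughout the bistable window, there are populations with the same first $K$ moments and opposite fates. The range of benefits over which this can happen shrinks factorially with $K$, and we prove upper and lower bounds that match up to a subexponential factor.

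Finally, we show that, with slow erosion, inequality can prevent a return after a temporary advantage of AI (Sec. VI). We discuss the scope of these results in Sec. VII.

## II. Model

We use the model of Ref. [5] without crowding, and take the time between revisions as the unit of time. An agent has a behaviour $\sigma\in\{{\rm H},{\rm A}\}$ and a skill $s\in[0,1]$. A non-user (H) earns $s$ and learns, $\dot s=\lambda_{\rm H}(1-s)$. An AI user (A) earns the benefit $b$ and loses skill, $\dot s=-\lambda_{\rm A}s$. Both rates are positive.

At a revision, an agent picks a behaviour at random with probability $\mu<1$, and otherwise observes a random peer. An AI user copies a non-user of skill $s$ with probability $p(s)$, and this non-user copies an AI user with probability $q(s)$, where

$$p(s)=\tfrac12\,[1+\beta(s-b)],\qquad q(s)=1-p(s). \tag{1}$$

We assume $0<\beta<1$ and $0\le b<1/\beta$, so that $0<p<1$. In Secs. IV and VI, $b$ may be a piecewise continuous function of time. An important parameter will be

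$$\omega=\beta/\rho_{\rm H},\qquad \rho_{\rm H}=2\lambda_{\rm H}. \tag{2}$$

The default values of Ref. [5], $\beta=0.8$ and $\lambda_{\rm H}=\lambda_{\rm A}=0.2$, give $\omega=2$.

## III. Population dynamics

A large population is described by a probability measure $\nu=(n_{\rm H},n_{\rm A})$ on behaviours and skills, and we write $\nu(U)$ for the average of a function $U=(U_{\rm H},U_{\rm A})$. We denote adoption by $x$, the fraction of non-users by $y=1-x$, and the mean skills of the two groups and of the population by $m_{\rm H}$, $m_{\rm A}$ and $S$. With $\phi=(p,0)$ and $P=\nu(\phi)$, the switching rates are

$$k_{\rm HA}(s)=\tfrac\mu2+(1-\mu)\,x\,q(s)\equiv a_0-a_1s,\qquad k_{\rm AH}=\tfrac\mu2+(1-\mu)P. \tag{3}$$

The rate equations of Ref. [5] read $\frac{d}{dt}\nu_t(U)=\nu_t(L_tU)$, with

$$\begin{aligned}(L_tU)_{\rm H}&=\lambda_{\rm H}(1-s)U_{\rm H}'-k_{\rm HA}(s)(U_{\rm H}-U_{\rm A}),\\ (L_tU)_{\rm A}&=-\lambda_{\rm A}sU_{\rm A}'+k_{\rm AH}(U_{\rm H}-U_{\rm A}).\end{aligned} \tag{4}$$

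The rates are at most $1$ and are Lipschitz in $\nu$ for the total variation norm $\|\cdot\|$, so that Picard iteration along the skill flows gives a unique solution. This solution is the law of a single *tagged agent* who switches at the rates (3). We always start with $0<x<1$, which then holds at all times. For $\mu=0$,

$$\dot y=(1-y)(2P-y)=\beta xy\,(m_{\rm H}-b). \tag{5}$$

We say that the population *returns* if $x\to0$ and *locks in* if $x\to1$.

We will often compare two tagged agents with prescribed rates, using the basic coupling of attractive particle systems [10]. Suppose that they start in the same state, and that the first has, at all times, a larger $k_{\rm AH}$ and a smaller $k_{\rm HA}(s)$. Give them the same Poisson clock and the same uniform random numbers for each type of switch. As $k_{\rm HA}$ decreases with skill, the first agent remains at least as skilled as the second, and is a non-user whenever the second is. The expectation of $\phi$ is therefore at least as large for the first agent.

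## IV. Inequality lowers adoption when erosion is fast

### A. Comparing two populations

In this section, we show that the moments of skill order the trajectories. The suitable variables are the moments of non-users, $H_k=\int s^kn_{\rm H}$, and those of the whole population, $S_k=\int s^k(n_{\rm H}+n_{\rm A})$. In these variables, the hierarchy of Ref. [5] becomes

$$\begin{aligned}\dot H_k&=k\lambda_{\rm H}(H_{k-1}-H_k)-(a_0+k_{\rm AH})H_k+a_1H_{k+1}+k_{\rm AH}S_k,\\ \dot S_k&=k\lambda_{\rm H}(H_{k-1}-S_k)+k(\lambda_{\rm A}-\lambda_{\rm H})(H_k-S_k).\end{aligned} \tag{6}$$

*Let $\lambda_{\rm A}\ge\lambda_{\rm H}$, and let two populations $\nu$ and $\tilde\nu$ have the same parameters and the same benefit $b(t)$. If $\tilde H_k\ge H_k$ and $\tilde S_k\ge S_k$ for all $k\ge0$ initially, these inequalities hold at all times. Unless the initial states coincide, $\tilde x(t)<x(t)$ for all $t>0$.*

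The differences $h_k=\tilde H_k-H_k$ and $u_k=\tilde S_k-S_k$ obey

$$\begin{aligned}\dot h_k={}&k\lambda_{\rm H}(h_{k-1}-h_k)-(\tilde a_0+\tilde k_{\rm AH})h_k+\tilde a_1h_{k+1}+\tilde k_{\rm AH}u_k\\&+(1-\mu)\Big[h_0\!\int\! s^kq\,n_{\rm H}+\big(p(0)h_0+\tfrac\beta2h_1\big)\!\int\! s^kn_{\rm A}\Big],\\ \dot u_k={}&k\lambda_{\rm H}(h_{k-1}-u_k)+k(\lambda_{\rm A}-\lambda_{\rm H})(h_k-u_k).\end{aligned} \tag{7}$$

All couplings between distinct variables are nonnegative, and we adapt the comparison argument for cooperative systems [11] to infinitely many equations. Let $B=\varepsilon e^{6t}$, with $\varepsilon>0$, and suppose that some $h_k$ or $u_k$ reaches the barrier $-(k+1)B$. As the differences are bounded, only finitely many of them can do so, and there is a first time of contact.

If the contact involves $u_k$, Eq. (7) gives $\dot u_k\ge0$. If it involves $h_k$, the first two terms of $\dot h_k$ are nonnegative, and

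$$\dot h_k\ge-\big[\tfrac12(k+2)+(k+1)+3\big]B\ge-5(k+1)B.$$

In both cases, the variable decreases more slowly than its barrier, whose slope is $-6(k+1)B$, and cannot have reached it from above. Letting $\varepsilon\to0$ proves the inequalities.

If the initial states differ, one of the differences is positive, and it remains so by Eq. (7). As $\tilde k_{\rm AH}>0$ and $\tilde a_1>0$, positivity passes immediately from $u_k$ to $h_k$ and from $h_{k+1}$ to $h_k$. It therefore reaches $h_0=x-\tilde x$.

### B. Experts, novices and the bias of means

We keep $\lambda_{\rm A}\ge\lambda_{\rm H}$. As $s^k$ is convex, a mean-preserving spread of skills within either group raises the moments, and thus lowers adoption at all times. Moreover, a distribution on $[0,1]$ with mean $m$ satisfies $m^k\le\langle s^k\rangle\le m$ for $k\ge1$. For given initial $x$, $m_{\rm H}$ and $m_{\rm A}$, adoption is therefore highest when each group is homogeneous, and lowest when all skills are $0$ or $1$.

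This also solves the problem of allocating a given amount of skill. At fixed $x$ and $S$, one has $H_k\le\min(y,S)$ and $S_k\le S$ for $k\ge1$. All these bounds are attained by giving skill $1$ to a fraction $S$ of agents, non-users first. This allocation minimises adoption at every time, whatever the future benefit of AI.

Finally, *the first-order closure never underestimates adoption.* This closure follows two homogeneous groups, with fluxes $j_+=k_{\rm AH}x$ and $j_-=k_{\rm HA}(m_{\rm H})y$, according to $\dot y=j_+-j_-$ and

$$\dot m_{\rm H}=\lambda_{\rm H}(1-m_{\rm H})+\frac{j_+}{y}(m_{\rm A}-m_{\rm H}),\qquad \dot m_{\rm A}=-\lambda_{\rm A}m_{\rm A}+\frac{j_-}{x}(m_{\rm H}-m_{\rm A}).$$

The derivative of $ym_{\rm H}^k$ falls short of the value prescribed by Eq. (6) by

$$j_+\big[m_{\rm A}^k-m_{\rm H}^k-km_{\rm H}^{k-1}(m_{\rm A}-m_{\rm H})\big]\ge0.$$

The same holds for $xm_{\rm A}^k$, with $j_-$ in place of $j_+$ and the two means exchanged. Taking the closure as $\nu$ and the true population as $\tilde\nu$ thus only adds nonnegative terms to Eq. (7), and the proof is unchanged. The bias observed in Ref. [5] has the same sign for every initial condition.

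## V. How many moments determine the fate of a population?

We now take $\mu=0$, a constant benefit, and arbitrary rates of learning and erosion. We define the *critical benefit* $b_c(\nu)$ of an initial state as the supremum of the values $b\in[0,1]$ for which it returns, or $0$ if there are none. The uncertainty left by $K\ge1$ moments is

$$\Delta_K=\sup|b_c(\nu)-b_c(\tilde\nu)|,$$

where the supremum is over pairs of populations with the same adoption and, in each group, the same first $K$ moments of skill.

Our main result is that *$\Delta_K$ is positive for every $K$ and, as $K\to\infty$,*

$$\boxed{\ \Delta_K=\frac{1}{K!}\left(\frac{\beta}{4\rho_{\rm H}}\right)^{K}e^{o(K)}.\ } \tag{8}$$

*Moreover, for every $K\geq1$,*

$$\Delta_K\le\delta_K\equiv\max(1,\lambda_{\rm H}^{-1})\,e^{\omega}\,\Pi_K\,\frac{(\omega/4)^K}{(K+1)!}, \tag{9}$$

*where $\Pi_K=1$ if $\lambda_{\rm A}\ge\lambda_{\rm H}$, and $\Pi_K=\prod_{k=1}^K\big(1+\frac{2}{k\lambda_{\rm A}}\big)\le(eK)^{2/\lambda_{\rm A}}$ otherwise.*

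For the default parameters, four, six and eight moments thus fix the critical benefit of any population within $0.02$, $1.2\times10^{-4}$ and $4\times10^{-7}$, respectively.

The constant in Eq. (8) has a simple origin. An initial skill $s$ lowers the rate at which a non-user adopts AI by at most $\tfrac\beta2se^{-\lambda_{\rm H}t}$, and thus multiplies their probability of holding out by at most $e^{\omega s}$. The first $K$ moments determine the average of this exponential only to the extent that a polynomial of degree $K$ approximates it, a principle familiar in statistics [12]. The difficulty is that the fate is decided over an infinite time, by an unstable dynamics. We must show that the error is neither amplified into a larger shift of $b_c$ nor cancelled.

### A. A small change of benefit compensates for the unknown moments

Fix a time $t$ and the rates generated by a population $\nu$ with benefit $b$. For a tagged agent starting from $(\sigma,s)$, let $F_\sigma(s)$ be the expectation of $\phi$ at time $t$, and $Y_\sigma(s)$ the probability of being a non-user at that time. Then $P(t)=\nu(F)$ and $y(t)=\nu(Y)$. We show in Appendix A that, uniformly in $t$ and $\nu$,

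$$|F_\sigma^{(K+1)}|\le\max(\omega,\tfrac\beta2)\,\omega^K\,\Pi_K\,Y_\sigma,\qquad \max_sY_\sigma\le e^\omega\min_sY_\sigma. \tag{10}$$

Interpolation at the Chebyshev nodes of $[0,1]$ approximates $F_\sigma$ by a polynomial of degree $K$ within $2\max|F_\sigma^{(K+1)}|/[4^{K+1}(K+1)!]$. If $\tilde\nu$ has the same moments as $\nu$ up to order $K$, these polynomials have the same averages in both populations, and

$$|\tilde\nu(F)-\nu(F)|\le\tfrac\beta2\,\delta_K\,y(t). \tag{11}$$

The factor $y(t)$ is essential, as it keeps the estimate useful when non-users become rare.

Let $\tilde\nu$ now evolve with the benefit $b-\delta\ge0$, where $\delta>\delta_K$. This raises $p$ by $\beta\delta/2$, so that $\tilde P>P$ initially. Suppose that $\tilde P=P$ for the first time at $t$. On $[0,t]$, Eq. (5) gives $\tilde y\ge y$, so that the second population has a larger $k_{\rm AH}$ and a smaller $k_{\rm HA}$. The coupling of Sec. III and Eq. (11) then give

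$$\tilde P(t)\ge\tilde\nu(F)+\tfrac\beta2\delta\,\tilde y(t)\ge P(t)+\tfrac\beta2(\delta-\delta_K)\,y(t)>P(t),$$

a contradiction. Hence $\tilde y\ge y$ at all times, and $\tilde\nu$ returns at $b-\delta$ whenever $\nu$ returns at $b$. Exchanging the two populations proves Eq. (9). For $\tilde\nu=\nu$, the argument applies to any $\delta>0$, so that a population returns for all $0\le b<b_c$.

### B. Same moments, opposite fates

For the lower bound, we perturb a mixed stationary state $\nu_*$, with adoption $x_*$ and benefit $b_*$. Such a state exists for every $x_*\in(0,1)$, and for every $b_*$ in the bistable window $\theta^*<b_*<1$ of Ref. [5]. Let $F_{\rm H}(s,t)$ be the function of Sec. V A for the constant rates of $\nu_*$. In Appendix B, we find a rate of instability $r>0$ for which the function

$$\Phi(s)=\int_0^\infty e^{-rt}F_{\rm H}(s,t)\,dt$$

measures what a non-user of skill $s$ is worth for a return. It has two properties.

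(a) For some $C>0$, and all $k\ge2$, $s\in[0,1]$ and $t\ge0$,

$$\Phi^{(k)}(s)\ge k^{-C}(x_*\omega)^k,\qquad|F_{\rm H}^{(k)}(s,t)|\le k^{C}(x_*\omega)^k. \tag{12}$$

(b) Consider a sequence of signed measures $\chi$ of zero mass on non-users, with $\nu_*\pm\chi\ge0$ and $\eta\equiv\chi(\Phi)>0$. Suppose that, for some numbers $\Lambda\to\infty$,

$$\sup_t|\chi(F_{\rm H}(\cdot,t))|\le\Lambda\eta,\qquad\|\chi\|\Lambda^j\to0\ \text{ for every }j. \tag{13}$$

If $b-b_*=o(\eta)$, then, far enough along the sequence, $\nu_*+\chi$ returns and $\nu_*-\chi$ locks in.

Let $n=K+1$, and let $\mathcal P_n$ be the Legendre polynomial of degree $n$ rescaled to $I=[1/n,1-1/n]$, on which $|\mathcal P_n|\le1$. We take

$$\chi(ds)=e^{-\sqrt n}\,\mathcal P_n(s)\,\mathbf 1_I(s)\,ds.$$

The stationary density of non-users, Eq. (B2), is bounded below on $I$ by a negative power of $n$, so that $\nu_*\pm\chi\ge0$ for large $n$. Rodrigues' formula and $n$ integrations by parts give, for any smooth $f$,

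$$\chi(f)=e^{-\sqrt n}\Big(1-\frac2n\Big)^{n+1}\frac{n!}{(2n+1)!}\,f^{(n)}(\xi)\quad\text{for some }\xi\in I.$$

In particular, the two populations have the same moments up to order $K$. By Eq. (12), the conditions (13) hold with $\Lambda=n^{2C}$, and $\eta=e^{o(n)}(x_*\omega/4)^n/n!$.

For large $n$, the two populations therefore have opposite fates whenever $|b-b_*|\le\eta/n$. Thus, *at every benefit of the bistable window, populations with any number of moments in common can have opposite fates.* Furthermore, $\Delta_K\ge2\eta/n$, so that

$$\liminf_{K\to\infty}\,(K!\,\Delta_K)^{1/K}\ge x_*\omega/4.$$

Letting $x_*\to1$ and using Eq. (9) proves Eq. (8). As $\Delta_K$ is nonincreasing, it is positive for every $K$.

### C. Other averages

One might hope that better chosen statistics would remove the uncertainty. In fact, *no finite list of averages $\nu(U^1),\dots,\nu(U^N)$ of bounded measurable functions determines $b_c$.*

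By Eq. (12), the functions $\Phi$ associated with different values of $x_*$ have derivatives that grow at different exponential rates, and are thus linearly independent. One of them therefore lies outside the span of $1,U^1_{\rm H},\dots,U^N_{\rm H}$, even up to sets of zero Lebesgue measure. Let $\psi$ be its component orthogonal to this span in $L^2(n_{\rm H}^*)$, which is a bounded function. The perturbations $\chi=e^{-\Lambda}\psi\,n_{\rm H}^*$ leave all the averages unchanged. They have $\eta=e^{-\Lambda}\int\psi^2n_{\rm H}^*>0$ and satisfy Eq. (13) as $\Lambda\to\infty$. By property (b), $\nu_*+\chi$ and $\nu_*-\chi$ then have different critical benefits.

## VI. Slow erosion and temporary advantages

The condition $\lambda_{\rm A}\ge\lambda_{\rm H}$ of Sec. IV cannot be dropped. For any $\lambda_{\rm A}<\lambda_{\rm H}\le1$, inequality can raise adoption when exploration is strong (Appendix C). We now show that, for slow erosion, it can also prevent a return when $\mu=0$.

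The argument rests on the quantity $X=x\,e^{2\omega(1-S)}\ge x$, which combines adoption with the skill that remains to be learned. Equation (5) and $\dot S=\lambda_{\rm H}y(1-m_{\rm H})-\lambda_{\rm A}xm_{\rm A}$ give the exact relation

$$\frac{d\ln X}{dt}=\beta\Big[(b-1)\,y+\frac{\lambda_{\rm A}}{\lambda_{\rm H}}\,x\,m_{\rm A}\Big]. \tag{14}$$

While AI outperforms experts, a population that keeps more non-users thus accumulates a larger $X$, if erosion is negligible.

*Fix $\beta$, $\lambda_{\rm H}$ and $1<b_1<1/\beta$. Consider two populations with the same initial $x$, $m_{\rm H}$ and $m_{\rm A}$, such that $X(0)<1$, the second having a larger variance of skills among non-users. There is a duration $D$ such that, for all sufficiently small $\lambda_{\rm A}$, the following holds for some $b_0<1$. If the benefit is $b_1$ until time $D$ and $b_0$ afterwards, the first population returns and the second does not.*

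For $\omega=2$, one may take $x(0)=0.1$ and $m_{\rm H}=m_{\rm A}=1/2$, with homogeneous skills in the first population and binary skills in the second.

During the advantage, Eq. (7) gives $\tilde y-y=\frac14\beta^2x(0)^2h_2(0)\,t^2+O(t^3)$, uniformly for $\lambda_{\rm A}\le1$, with $h_2(0)>0$. By Eq. (14), we can fix a small $D$ such that $X(D)<\tilde X(D)<1$, with both gaps bounded away from zero as $\lambda_{\rm A}\to0$. Let $X_0<X_1<X_2$ divide $[X(D),\tilde X(D)]$ into four equal parts, and choose $1-b_0=\lambda_{\rm A}X_0/[\lambda_{\rm H}(1-X_0)]$. After time $D$, both populations obey

$$\frac{d\ln X}{dt}=\frac{\beta\lambda_{\rm A}}{\lambda_{\rm H}}\Big[\frac{x-X_0}{1-X_0}-x(1-m_{\rm A})\Big]. \tag{15}$$

For the first population, $x\le X<X_0$. Hence $X$ decreases exponentially, and the population returns.

Suppose that the second population, whose tildes we now drop, also returns, so that $X\to0$. Let $t_1$ be the first time after $D$ at which $X=X_1$. By Eq. (15), it is preceded by an interval of length at least of order $1/\lambda_{\rm A}$ during which $X\le X_2$. On this interval, $P\ge\frac12(1-\beta)(1-X_2)$. The missing skills $Z_\sigma=\int(1-s)n_\sigma$ satisfy

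$$\dot Z_{\rm H}+\dot Z_{\rm A}\le-\lambda_{\rm H}Z_{\rm H}+\lambda_{\rm A},\qquad\dot Z_{\rm A}\le Z_{\rm H}-PZ_{\rm A}+\lambda_{\rm A}.$$

Thus $Z=Z_{\rm H}+(1+\lambda_{\rm H}/2)Z_{\rm A}$ obeys $\dot Z\le-\gamma Z+O(\lambda_{\rm A})$, with $\gamma>0$ independent of $\lambda_{\rm A}$, and $Z(t_1)=O(\lambda_{\rm A})$. At time $t_1$, we therefore have $x=X_1-O(\lambda_{\rm A})$ and $x(1-m_{\rm A})=O(\lambda_{\rm A})$. The right-hand side of Eq. (15) is then positive, although $X$ reaches $X_1$ from above, a contradiction.

## VII. Discussion

Individual memory makes the fate of a population depend on infinitely many statistics of its skills, but their importance decreases very quickly. Fixing the critical benefit within $\varepsilon$, in the worst case, takes a number of moments asymptotic to $\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$. Learning and erosion play different roles in this picture. The rate of relearning, together with the strength of selection, sets the constant in Eq. (8). The ratio of the two rates decides whether inequality is guaranteed to lower adoption. When it is, concentrating skill in a few experts is the best allocation, and a forecast based on means errs on the side of caution.

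Our results concern infinite, well-mixed populations with linear imitation and no crowding. Any closure that uses only $K$ initial moments has a worst-case error of at least $\Delta_K/2$ in the critical benefit. Conversely, solving the full rate equations from any distribution with these moments gives an error of at most $\Delta_K$. We have not bounded the additional error of the Beta closure of Ref. [5], and Eq. (9) is too crude to be informative for $K=2$ at the default parameters. We also leave open how accurate the best choice of $K$ averages can be, and whether inequality can prevent a return under slow erosion when the benefit is constant.

## Appendix A: Sensitivity to initial skill

We prove Eq. (10). Let $\tau$ be the time remaining until $t$. The functions $F$ and $Y$ solve $\partial_\tau U=L_{t-\tau}U$, with initial values $(p,0)$ and $(1,0)$. They are smooth in $s$, as the flows and the rates are affine. By the coupling argument, applied to ordered initial states, $0\le F_{\rm A}\le F_{\rm H}\le Y_{\rm H}$, $Y_{\rm A}\le Y_{\rm H}$, and $Y_{\rm H}$ increases with $s$. Differentiating $k$ times gives

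$$\partial_\tau U^{(k)}_\sigma=(L_{t-\tau}U^{(k)})_\sigma-k\lambda_\sigma U^{(k)}_\sigma+\mathbf 1_{\sigma={\rm H}}\,ka_1\big(U_{\rm H}^{(k-1)}-U_{\rm A}^{(k-1)}\big), \tag{A1}$$

where $a_1=x\omega\lambda_{\rm H}\le\omega\lambda_{\rm H}$.

Suppose that $|U_{\rm H}^{(k-1)}-U_{\rm A}^{(k-1)}|\le GY_{\rm H}$ for all $\tau$. For $C\ge\omega G$, the functions $CY\pm U^{(k)}$ solve the backward equation with killing rate $k\lambda_\sigma$ and a nonnegative source. By the Feynman–Kac formula, $|U_\sigma^{(k)}|\le CY_\sigma$ for all $\tau$, provided that this holds at $\tau=0$.

For $k=1$, we may take $G=1$. With $U=Y$, this gives $|Y_\sigma'|\le\omega Y_\sigma$, and hence the second inequality in Eq. (10). With $U=F$, it gives $|F_\sigma'|\le C_1Y_\sigma$, where $C_1=\max(\omega,\beta/2)$.

Assume now that $|F_\sigma^{(k)}|\le C_kY_\sigma$. Integrating the equation for AI users along their skill flow gives

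$$|F_{\rm A}^{(k)}(s,\tau)|\le C_k\int_0^\tau e^{-k\lambda_{\rm A}u}\,Y_{\rm H}(se^{-\lambda_{\rm A}u},\tau-u)\,du.$$

A non-user holds out for a time $u$ with probability at least $e^{-u}$, and gains skill meanwhile. Hence $Y_{\rm H}(se^{-\lambda_{\rm A}u},\tau-u)\le e^uY_{\rm H}(s,\tau)$. For $k\lambda_{\rm A}\ge2$, we obtain

$$|F_{\rm A}^{(k)}|\le\frac{2C_k}{k\lambda_{\rm A}}\,Y_{\rm H},$$

and for $k\lambda_{\rm A}<2$ the same bound follows from $Y_{\rm A}\le Y_{\rm H}$. As $p^{(k+1)}=0$, we may take $C_{k+1}=\omega\big(1+\frac2{k\lambda_{\rm A}}\big)C_k$.

For $\lambda_{\rm A}\ge\lambda_{\rm H}$, the factor in brackets can be removed. Under prescribed rates, the moments of a signed measure obey Eq. (7) without the square bracket, so that they remain nonnegative if they are so initially. A divided difference of order $k$, with nodes in $[0,1]$, is a signed measure with nonnegative moments. Placing it on AI users and letting the nodes merge shows that $F_{\rm A}^{(k)}\ge0$. Placing it on non-users, and its opposite on AI users, shows that $F_{\rm H}^{(k)}\ge F_{\rm A}^{(k)}$. We may then take $G=C_k$ and $C_{k+1}=\omega C_k$.

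## Appendix B: Perturbations of a mixed state

We prove properties (a) and (b). We treat the population as a monotone feedback loop, in the spirit of Ref. [13], whose input and output are both $P(t)$. Constants may depend on the parameters and on the mixed state.

*Frozen rates.* For $0<z<1$ and $0\le b\le1$, let $L_{z,b}$ be the generator of an agent with the constant rates $k_{\rm HA}=(1-z)q(s)$ and $k_{\rm AH}=z/2$. Locally uniformly in $(z,b)$, there are $C,\gamma>0$ such that every measure $\xi$ of zero mass satisfies

$$\|\xi e^{tL_{z,b}}\|\le Ce^{-\gamma t}\|\xi\|. \tag{B1}$$

Indeed, from any state, there is a probability bounded below that the agent uses AI throughout $[1,t_0]$ and switches exactly once in $[t_0,t_0+1]$, at a time whose density is bounded below. Their final skill is a monotone Lipschitz function of this time, whose range covers $[e^{-\lambda_{\rm A}t_0},1-e^{-\lambda_{\rm H}}]$. For large $t_0$, this is Doeblin's condition.

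In the stationary law $\pi_{z,b}$, the zero-flux solution of Refs. [4,5] gives non-users a density proportional to

$$s^{z/(2\lambda_{\rm A})}\,(1-s)^{(1-z)q(1)/\lambda_{\rm H}-1}\,e^{-(1-z)\omega s}. \tag{B2}$$

Let $m(z,b)$ be its mean. The logarithmic derivative of (B2) with respect to $z$ is strictly increasing in $s$, so that $\partial_zm>0$. Balancing the two types of switches gives non-users the mass $z/[z+2(1-z)q(m)]$, and thus

$$E(z,b)\equiv\pi_{z,b}(\phi)-\frac z2=\frac{\beta z(2-z)(m-b)}{2\,[1-\beta(1-z)(m-b)]}.$$

If $m(y_*,b_*)=b_*$, then $\nu_*=\pi_{y_*,b_*}$ is a mixed stationary state, at which $\partial_zE>0$. By continuity, every $y_*\in(0,1)$ admits such a $b_*\in(0,1)$. Conversely, $m\to1$ as $z\to1$, while as $z\to0$ it tends to the mean skill of a holdout, which is below $b$ for $b>\theta^*$ [5]. Every $b_*\in(\theta^*,1)$ thus admits a mixed state.

*Escape.* If $E(z_1,b)>0$ and $P(t)\ge z_1/2$ for all large $t$, the population returns. To see this, let $z_2=2\liminf P\ge z_1$. For any $0<z<\min(1,z_2)$, we eventually have $P\ge z/2$ and, by Eq. (5), $y\ge z$. The coupling and Eq. (B1) then give $z_2/2\ge z/2+E(z,b)$. If $z_2<1$, letting $z\to z_2$ yields $E(z_2,b)\le0$, which contradicts $\partial_zm>0$. Hence $z_2\ge1$ and $y\to1$. Reversing the inequalities shows that the population locks in if $E(z_1,b)<0$ and eventually $P\le z_1/2$.

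*Linear response.* Start from $\nu_*+\chi$ with $b=b_*+\delta$. We write $L=L_{y_*,b_*}$, $w=P-y_*/2$, $v=y-y_*$ and $W(t)=\sup_{\tau\le t}|w(\tau)|$. Equation (5) reads $\dot v=x(2w-v)$, with $v(0)=0$, so that $|v|\le2W$ and

$$v(t)=2x_*\int_0^te^{-x_*(t-\tau)}w(\tau)\,d\tau+O(W^2). \tag{B3}$$

Duhamel's formula gives

$$\nu_t-\nu_*-\chi e^{tL}=\int_0^t\nu_\tau(L_\tau-L)\,e^{(t-\tau)L}\,d\tau. \tag{B4}$$

As $L_\tau-L$ contains only switching terms, $\nu_\tau(L_\tau-L)$ has zero mass and norm $O(W+|\delta|)$. By Eq. (B1), the same holds for the right-hand side of Eq. (B4).

Let $d_t=F_{\rm H}(\cdot,t)-F_{\rm A}(\cdot,t)$, which is nonnegative and decays exponentially. At the mixed state, define

$$J_{\rm A}(t)=\int d_t\,n_{\rm A}^*,\qquad J_{\rm H}(t)=\int q\,d_t\,n_{\rm H}^*,\qquad J=J_{\rm A}+J_{\rm H}*2x_*e^{-x_*t},$$

where $*$ between functions denotes convolution in time. Applying Eq. (B4) to $\phi$ and using Eq. (B3), we obtain the renewal equation

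$$w=g+J*w+R,\qquad|R|\le C\big[|\delta|+W(\|\chi\|+W)\big], \tag{B5}$$

with $g(t)=\chi(F_{\rm H}(\cdot,t))$.

The same Duhamel formula for the stationary law $\pi_{z,b}$, with $t\to\infty$, gives $\|\pi_{z,b}-\nu_*\|\le C(|z-y_*|+|\delta|)$. Applied to $\phi$ at $b=b_*$, it gives

$$\tfrac12+\partial_zE=\int_0^\infty\big(\tfrac12J_{\rm A}+J_{\rm H}\big)\,dt=\tfrac12\int_0^\infty J\,dt.$$

Hence $\int J>1$, and we define $r>0$ by $\int e^{-rt}J\,dt=1$.

We use the following form of the renewal theorem [14,15]. If a probability density on $[0,\infty)$ is bounded by a decaying exponential, its renewal density is bounded and converges exponentially fast to the inverse of its mean. Applied to $e^{-rt}J$, it gives $\sum_{j\ge1}J^{*j}(t)=e^{rt}[\Gamma+O(e^{-\epsilon t})]$, for some $\Gamma>0$ and $0<\epsilon<r$. As $\int e^{-rt}g\,dt=\eta$ and $|g|\le\Lambda\eta$,

$$|w(t)-\Gamma\eta e^{rt}|\le Ce^{rt}\Big(\Lambda\eta e^{-\epsilon t}+\sup_{\tau\le t}|R(\tau)|\Big). \tag{B6}$$

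*Proof of property (a).* The bound on $F_{\rm H}^{(k)}$ follows from Appendix A, with $\omega$ replaced by $x_*\omega$. It also holds for $F_{\rm A}^{(k)}$. Hence $\Phi$ and $\Psi=\int e^{-rt}F_{\rm A}\,dt$ extend to entire functions, and they satisfy $(r-L)(\Phi,\Psi)=(p,0)$.

Write $\Phi=\sum_kc_ks^k$. The equation for $\Psi$ gives

$$\Phi-\Psi=\sum_k\alpha_kc_ks^k,\qquad\alpha_k=\frac{r+k\lambda_{\rm A}}{r+k\lambda_{\rm A}+y_*/2}.$$

The equation for $\Phi$ then reads

$$(r+k\lambda_{\rm H}+a_0\alpha_k)\,c_k=(k+1)\lambda_{\rm H}c_{k+1}+a_1\alpha_{k-1}c_{k-1}+p_k, \tag{B7}$$

where $c_{-1}=0$ and the $p_k\ge0$ are the coefficients of $p$. Taking negative parts $c_k^-=\max(-c_k,0)$ and summing over $k$, the terms in $\lambda_{\rm H}$ cancel and leave

$$\sum_k\big[r+(a_0-a_1)\alpha_k\big]\,c_k^-\le0.$$

As $a_0-a_1=k_{\rm HA}(1)>0$, every $c_k$ is nonnegative. Equation (B7) now gives $c_0>0$ and

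$$\frac{k\,c_k}{c_{k-1}}\ge\frac{ka_1\alpha_{k-1}}{r+k\lambda_{\rm H}+a_0}=x_*\omega\,[1-O(1/k)].$$

Multiplying these inequalities and using $\Phi^{(k)}(s)\ge k!\,c_k$ proves Eq. (12).

*Proof of property (b).* Let $T=2\epsilon^{-1}\ln\Lambda$, so that $e^{rt}$ is bounded by a fixed power of $\Lambda$ on $[0,2T]$. As long as $|R|\le\eta$ on this interval, Eq. (B6) gives $W\le\eta\Lambda^{O(1)}$. Since $\eta\le\|\chi\|/r$, Eqs. (B5) and (13) then give $R=o(\eta)$. By continuity, this estimate holds throughout $[0,2T]$.

Let $\zeta=\Gamma\eta e^{rT}$, so that $\zeta\to0$ and $\Lambda\eta=o(\zeta)$. By Eq. (B6), $w=\Gamma\eta e^{rt}+o(\zeta)$ on $[0,T]$, and $w\ge[1-o(1)]\zeta$ on $[T,2T]$. By Eq. (B3), $v(T)=[2\kappa+o(1)]\zeta$, where $\kappa=x_*/(x_*+r)<1$. Setting $z_1=y_*+\kappa\zeta$, we thus have $y(T)>z_1$, and $P>z_1/2$ on $[T,2T]$. Moreover,

$$E(z_1,b)=[\kappa\,\partial_zE+o(1)]\,\zeta>0. \tag{B8}$$

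Suppose that $P$ first comes back to $z_1/2$ at a time $t>2T$. Then $y\ge z_1$ on $[T,t]$ by Eq. (5), and the coupling gives $P(t)\ge\nu_T(f)$, where $f=e^{(t-T)L_{z_1,b}}\phi$. By Eq. (B4) and the bound on $\|\pi_{z_1,b}-\nu_*\|$,

$$\nu_T=\pi_{z_1,b}+\chi e^{TL}+\xi,$$

where $\xi$ has zero mass and norm $O(\zeta)$.

The first term contributes $z_1/2+E(z_1,b)$ to $\nu_T(f)$. By Duhamel's formula and Eq. (B1), $f$ differs from its counterpart at the mixed state by $O(\zeta)$, uniformly in $t$. The second term thus contributes $g(t)+O(\|\chi\|\zeta)=o(\zeta)$. The third contributes $O(\zeta e^{-\gamma T})=o(\zeta)$, by Eq. (B1). Equation (B8) then gives $P(t)>z_1/2$, a contradiction.

Hence $P>z_1/2$ for all $t\ge T$, and the population returns by the escape argument. For $\nu_*-\chi$, the same steps with $z_1=y_*-\kappa\zeta$ and reversed inequalities give lock-in.

## Appendix C: Inequality can raise adoption when erosion is slower than learning

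Let $\lambda_{\rm A}<\lambda_{\rm H}\le1$, $\mu=1-\varepsilon$ and $x(0)=1/2$. Let $\tilde\nu$ be obtained from $\nu$ by a nontrivial mean-preserving spread among non-users, and write $\mathbf h_k=(h_k,u_k-h_k)$. On bounded time intervals, Eq. (7) gives $\mathbf h_1=O(\varepsilon)$ and $h_0=O(\varepsilon^2)$. To leading order in each equation,

$$\dot{\mathbf h}_2=Q_2\mathbf h_2,\qquad\dot{\mathbf h}_1=Q_1\mathbf h_1+\tfrac{\varepsilon\beta}4h_2\,(1,-1),\qquad\dot h_0=-h_0+\tfrac{\varepsilon\beta}2h_1,$$

where

$$Q_k=\begin{pmatrix}-k\lambda_{\rm H}-\frac12&\frac12\\[2pt]\frac12&-k\lambda_{\rm A}-\frac12\end{pmatrix}.$$

The largest eigenvalue $-\gamma_1$ of $Q_1$ exceeds that of $Q_2$, and $\gamma_1\le(\lambda_{\rm H}+\lambda_{\rm A})/2<1$. Its unit eigenvector has $e_{\rm A}>e_{\rm H}>0$, because $\lambda_{\rm A}<\lambda_{\rm H}$. As $h_2>0$, the leading-order solution satisfies

$$\lim_{t\to\infty}e^{\gamma_1t}h_0(t)=\frac{\varepsilon^2\beta^2\,e_{\rm H}(e_{\rm H}-e_{\rm A})}{8(1-\gamma_1)}\int_0^\infty e^{\gamma_1t}h_2(t)\,dt<0.$$

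Fixing a large $t$ and then taking $\varepsilon$ small, we obtain $\tilde x(t)>x(t)$.
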